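# Changing the Dimension Tree of a Hierarchical Tucker Decomposition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an order-$d$ tensor given as a hierarchical Tucker decomposition on one dimension tree can be approximated quasi-optimally on any other tree. The algorithm is deterministic, and its cost is polynomial in $d$, the mode sizes, the input ranks, the requested ranks, and $1/\varepsilon$. Its squared error is at most $(1+\varepsilon)(2d-3)$ times the optimum. This is essentially the guarantee of the hierarchical SVD of the full tensor, although even one singular value on the new tree is NP-hard to compute. The result follows from a stronger one: a root-to-leaves projection yields a small surrogate on the new tree that reproduces the distance to *every* low-rank tensor on that tree, to relative accuracy $\varepsilon$. We also give a randomized conversion whose cost is quartic in the input rank, and a deterministic conversion for sums of any fixed number of tensor trains with different mode orders.

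## 1. Introduction

The hierarchical Tucker decomposition (HTD) [2, 3] and its special case, the tensor train (TT) [5], make it possible to compute with tensors that are far too large to store. Sums, inner products, and quasi-optimal truncations all have polynomial cost, provided that every tensor involved uses the same dimension tree.

The tree on which a tensor is easiest to compute need not be the tree on which it is needed. Leys, Meerbergen, Vannieuwenhoven, and Vivet [1] showed that a randomized root-to-leaves (RTL) algorithm can compress dense tensors much faster than the usual leaves-to-root (LTR) algorithm, and that it favors balanced trees. They proposed to compress on a balanced tree and change the tree afterwards, and left the second step open. The same step arises whenever one reorders the modes of a TT or combines tensors stored on different trees.

The difficulty is that ranks of 2 on one tree can become exponential on another, even if an excellent low-rank approximation exists there. Converting exactly and then truncating is therefore infeasible. To our knowledge, no polynomial-time algorithm with a quasi-optimal error bound was known for arbitrary pairs of trees.

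This paper gives such an algorithm. Given an HTD of $\mathcal A$, a second tree $\mathcal T$, and target ranks, we compute an HTD $\widehat{\mathcal A}$ on $\mathcal T$ and a number $c\ge0$ such that

$$
(1-\varepsilon)\|\mathcal A-\mathcal B\|^2\le\|\widehat{\mathcal A}-\mathcal B\|^2+c\le(1+\varepsilon)\|\mathcal A-\mathcal B\|^2 \tag{1.1}
$$

for all tensors $\mathcal B$ that have the target ranks on $\mathcal T$ (Theorem 4.6). Hence every quasi-optimality guarantee for truncation on a fixed tree also holds for conversion between trees, up to a factor $1+\varepsilon$. Equation (1.1) also gives a deterministic approximation scheme for the distance between HTDs on different trees, whose exact value is #P-hard to compute. No assumption on conditioning, incoherence, or singular value decay is made.

Guarantees of the form (1.1) are known for matrices as coresets [17]. Cedillo Vayson de Pradenne and Cotler [18] compress a tensor on a fixed tree while preserving its inner products with all low-rank tensors. We need an error relative to $\|\mathcal A-\mathcal B\|^2$, and we cannot compute the SVDs that their construction uses. We use subspaces spanned by slices of $\mathcal A$ instead, selected by a deterministic version of adaptive sampling [19, 20]. These subspaces are not nested, which is why the RTL direction is used.

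Section 2 fixes notation. Section 3 recalls the HTD and reviews earlier algorithms. Section 4 develops the deterministic algorithm and proves the main theorem. Section 5 gives the randomized algorithm, Section 6 treats sums, and Section 7 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[n]=\{1,\dots,n\}$. Throughout, $0<\varepsilon\le1$. Costs are counted in exact arithmetic, with the usual convention that QR decompositions and SVDs of explicit matrices have polynomial cost. The main theorem needs neither factorization and also holds in the bit model.

### 2.1. Singular values

For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let

$$
\gamma_r(M)^2=\sum_{i\le r}\sigma_i^2,\qquad \tau_r(M)^2=\sum_{i>r}\sigma_i^2 .
$$

If $\operatorname{rank}L\le r$, then

$$
\|M-L\|\ge\tau_r(M),\qquad |\langle M,L\rangle|\le\gamma_r(M)\,\|L\|, \tag{2.1}
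$$

with equality for the truncated SVD of $M$. Multiplication by a matrix of spectral norm at most one increases no singular value.

### 2.2. Tensors

Let $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$, where $d\ge2$ and $n=\max_k n_k\ge2$. For $t\subseteq[d]$, let $I_t=\prod_{k\in t}[n_k]$ and $\mathrm V_t=\mathbb R^{I_t}$. The *matricization* $\mathcal A_t$ has rows indexed by $I_t$ and columns indexed by $I_{[d]\setminus t}$. A linear map on $\mathrm V_t$ acts on tensors by multiplying $\mathcal A_t$ from the left.

A *box* is a subset of $I_t$ obtained by fixing some coordinates. Fixing one more coordinate splits a box into at most $n$ *subboxes*. A *slice* of $\mathcal A$ is its restriction to a box. The rows and columns of every matricization are slices.

## 3. Hierarchical Tucker decomposition

### 3.1. Definition

A *dimension tree* is a binary tree of subsets of $[d]$. Its root is $[d]$, its leaves are the singletons, and each internal node $t$ is the disjoint union of its children $t'$ and $t''$. An *HTD* consists of a matrix $T_t$ for each node. These define the *frames*

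$$
F_t=T_t\quad\text{at a leaf},\qquad F_t=(F_{t'}\otimes F_{t''})\,T_t\quad\text{otherwise},
$$

and the frame at the root is $\operatorname{vec}(\mathcal A)$. The *ranks* of the HTD are the numbers of columns of the frames. A TT is an HTD whose internal nodes are initial segments of some ordering of the modes.

A slice of an HTD is an HTD on the induced tree, with no larger ranks. HTDs on the same tree can be added, and their ranks add.

For positive integers $\mathbf r=(r_t)$, let $r=\max_t r_t$ and

$$
\mathcal H(\mathcal T,\mathbf r)=\{\mathcal B:\operatorname{rank}\mathcal B_t\le r_t\text{ for all non-root }t\in\mathcal T\}.
$$

The matricizations at the two children of the root are transposes of each other, so we assume that their $r_t$ agree. We denote a best approximation of $\mathcal A$ in this set by $\mathcal A^{\rm best}$. By (2.1),

$$
\tau_{r_t}(\mathcal A_t)\le\|\mathcal A-\mathcal A^{\rm best}\|. \tag{3.1}
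$$

### 3.2. Contractions

A *$p$-fold contraction* of $\mathcal A$ is a sum of products $\mathcal A(x^1)\cdots\mathcal A(x^p)$ of the following kind. For each mode $k$, some disjoint pairs among the indices $x^1_k,\dots,x^p_k$ are identified and summed over $[n_k]$, and the other indices are fixed. The pairs and the fixed values may depend arbitrarily on $k$. In particular, they need not respect any tree.

**Lemma 3.1.** *Fix $p$. If $\mathcal A$ is given as an HTD with ranks at most $R$, then a $p$-fold contraction costs $O(d(nR^2+R^{2p+1}))$ operations. For $p=2$, it costs $O(d(nR^2+R^4))$.*

*Proof.* Let $\omega_k\in\mathrm V_{\{k\}}^{\otimes p}$ be the indicator vector of the admissible tuples $(x_k^1,\dots,x_k^p)$. For a node $s$, let $\mu_s=(F_s^{\otimes p})^\top\bigotimes_{k\in s}\omega_k$, with the tensor factors matched in the natural way. The contraction is the value of $\mu_s$ at the root.

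At a leaf, $\mu_s$ is a tensor product of rows of $T_s$ and copies of $T_s^\top T_s$. At an internal node, $\mu_s=(T_s^{\otimes p})^\top(\mu_{s'}\otimes\mu_{s''})$. Applying the $p$ factors one at a time costs $O(R^{2p+1})$. For $p=2$, view each $\mu$ as a matrix. Then $\mu_s=T_s^\top(\mu_{s'}\otimes\mu_{s''})T_s$, which costs $O(R^4)$. ∎

### 3.3. Existing algorithms

Truncation on a fixed tree is classical. Visit the non-root nodes, children before parents. At node $t$, replace the matricization of the current tensor by its rank-$r_t$ truncated SVD. For an input $\mathcal Y$, call the result $\operatorname{LTR}_{\mathbf r}(\mathcal Y)$. It is an orthogonal projection of $\mathcal Y$, it lies in $\mathcal H(\mathcal T,\mathbf r)$, and

$$
\|\mathcal Y-\operatorname{LTR}_{\mathbf r}(\mathcal Y)\|^2\le(2d-3)\,\|\mathcal Y-\mathcal B\|^2\quad\text{for all }\mathcal B\in\mathcal H(\mathcal T,\mathbf r). \tag{3.2}
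$$

If $\mathcal Y$ is given as an HTD on $\mathcal T$, then an HTD of the result with ranks at most $\mathbf r$ is obtained at polynomial cost; see [3] and [4, Section 11.4].

Handschuh [6] changes the topology of a network by local SVDs and bounds the error of each truncation. Grasedyck and Hackbusch [7] and Caro, McHugh, and Strelchuk [8] bound the ranks after exact conversions. These results do not compare the output with the best approximation of prescribed ranks.

Sketching methods [9, 10] make this comparison, but their efficient sketches are structured along the target tree. Applying them to an HTD on another tree leads to inner products of the kind in Proposition 4.1 below. Methods based on point evaluations [11, 12] accept such an input, but their error bounds need additional assumptions.

Exact versions of the problem are tractable. A TT of exactly low rank can be recovered by automata learning [13], and decision diagrams can be reordered in time polynomial in the input and output sizes [15]. Gurjar, Korwar, Saxena, and Thierauf [14] test deterministically whether a sum of a fixed number of TTs with different orders is zero. Finally, inner products across trees can be estimated by random sampling, with additive error $\varepsilon\|\mathcal A\|\|\mathcal B\|$ [16].

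## 4. An RTL conversion algorithm

In this section and the next, $\mathcal A\neq0$ is given as an HTD with ranks at most $R$ on some tree, and $\mathcal T$ is an arbitrary second tree.

### 4.1. Motivation

To run the LTR algorithm on $\mathcal T$, we would need singular values of matricizations of $\mathcal A$, and inner products of $\mathcal A$ with nested frames on $\mathcal T$. Two standard constructions show that neither is available.

**Proposition 4.1.** *For TTs with integer entries and $n=2$:*

1. *computing the inner product of two TTs with ranks at most 2 and different mode orders is #P-hard;*
2. *computing the largest singular value of a given matricization is NP-hard.*

*Proof.* Let $Z\in\{0,1\}^{k\times k}$, and index the tensors by $x\in\{0,1\}^{k\times k}$. Let $\mathcal A(x)$ indicate that $x\le Z$ entrywise and that each row of $x$ has exactly one 1. Let $\mathcal B(x)$ indicate that each column has exactly one 1. These tensors have ranks at most 2 in row-major and column-major order, respectively. Their inner product is the permanent of $Z$, which is #P-hard [22].

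For the second claim, take a graph with $k$ vertices and $e$ edges, and let $f(x)$ be the number of edges cut by $x\in\{0,1\}^k$. Let $\mathcal A(x,y)=f(x)$ if $x=y$, and $0$ otherwise. Since $f$ is a sum of $2e$ product functions, $\mathcal A$ has ranks at most $4e$ in the order $x_1,y_1,x_2,y_2,\dots$. Its matricization with row index $x$ is diagonal, and the largest entry is the size of a maximum cut. ∎

By contrast, any contraction of a *bounded* number of slices of $\mathcal A$ is cheap, by Lemma 3.1. We therefore span the subspace at each node by columns of $\mathcal A_t$, independently of the other nodes. The RTL direction combines these subspaces using only three slices at a time.

### 4.2. A mathematical algorithm

**Definition 4.2** (RTL projection; cf. [3, Algorithm 1]). For each non-root $t\in\mathcal T$, let $P_t$ be an orthogonal projector on $\mathrm V_t$, and let $P_t^\perp=I-P_t$. List the non-root nodes as $t_1,\dots,t_\ell$, with parents before children, so that $\ell=2d-2$. The *RTL projection* of $\mathcal A$ is

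$$
\widehat{\mathcal A}=P_{t_\ell}\cdots P_{t_1}\mathcal A .
$$

Unlike those in [1], our projectors will all be computed from the original tensor. They need not commute, but we always have $\|\widehat{\mathcal A}\|\le\|\mathcal A\|$.

### 4.3. Error analysis

The error $\mathcal A-\widehat{\mathcal A}$ need not be small in norm. What matters is its inner product with low-rank tensors, and this depends only on the leading singular values of the residuals.

**Theorem 4.3.** *Let $\gamma^2=\sum_t\gamma_{r_t}(P_t^\perp\mathcal A_t)^2$, summed over the non-root nodes. For every $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$,*

$$
|\langle\mathcal A-\widehat{\mathcal A},\mathcal B\rangle|\le\gamma\,\min\bigl\{\|\mathcal B\|,\ \|\mathcal A-\mathcal B\|+2\gamma\bigr\}.
$$

*Proof.* Move the projectors onto $\mathcal B$. Set $\mathcal B^{(\ell)}=\mathcal B$, and for $j=\ell,\dots,1$ set

$$
\mathcal B^{(j-1)}=P_{t_j}\mathcal B^{(j)},\qquad\mathcal Z^{(j)}=P_{t_j}^\perp\mathcal B^{(j)}.
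$$

Then

$$
s:=\langle\mathcal A-\widehat{\mathcal A},\mathcal B\rangle=\langle\mathcal A,\mathcal B-\mathcal B^{(0)}\rangle=\sum_{j=1}^{\ell}\langle P_{t_j}^\perp\mathcal A,\mathcal Z^{(j)}\rangle .
$$

If $i\ge j$, then $t_i$ is either contained in $t_j$ or disjoint from it. So $P_{t_i}$ multiplies the matricization at $t_j$ from the left or from the right, and $\mathcal Z^{(j)}$ has rank at most $r_{t_j}$ at $t_j$. By (2.1), the Cauchy–Schwarz inequality, and Pythagoras' theorem,

$$
|s|\le\gamma z,\qquad\text{where}\quad z^2:=\sum_j\|\mathcal Z^{(j)}\|^2=\|\mathcal B\|^2-\|\mathcal B^{(0)}\|^2 .
$$

This proves the first bound. For the second, write $\Delta=\|\mathcal A-\mathcal B\|$ and expand:

$$
0\le\|\mathcal A-\mathcal B^{(0)}\|^2=\Delta^2+2s-z^2\le\Delta^2+2\gamma z-z^2 .
$$

Hence $z\le\gamma+\sqrt{\gamma^2+\Delta^2}\le\Delta+2\gamma$. ∎

The second bound is the source of relative accuracy. To use it, we need $\gamma$ to be small compared with the optimal error, however small that error is.

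**Lemma 4.4.** *Let $M$ be a matrix with $N$ columns, let $r\ge1$, and let $0<\theta\le1$. Select columns one at a time. At each step let $E=(I-P)M$, where $P$ is the orthogonal projector onto the columns selected so far, and let $e_y$ be column $y$ of $E$. Stop if $E=0$. In the first $r$ steps, select any $y$ with*

$$
\|e_y\|^2\ge\|E\|^2/N. \tag{4.1}
$$

*In later steps, select any $y$ with*

$$
g(y):=2\|E\|^2\|E^\top e_y\|^2-\|E^\top E\|^2\|e_y\|^2>0. \tag{4.2}
$$

*Such columns exist, and the selected columns are linearly independent. After $r+8r^2\lceil\log_2 4N\rceil+\lceil8r/\theta^2\rceil$ steps, or on stopping,*

$$
\gamma_r(E)^2\le\theta\,\tau_r(M)^2 .
$$

*Proof.* We have $\sum_y\|e_y\|^2=\|E\|^2$ and $\sum_yg(y)=\|E\|^2\|E^\top E\|^2>0$, so suitable columns exist. Both conditions force $e_y\ne0$, which gives linear independence. A step replaces $E$ by $QE$, where $Q=I-e_ye_y^\top/\|e_y\|^2$, so no singular value of $E$ ever increases. Write $\tau=\tau_r(M)$.

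We first show that, under (4.1),

$$
\tau_{k-1}(QE)\le(1+\sqrt N)\,\tau_k(E)\qquad(k\ge1). \tag{4.3}
$$

Let $L$ be the rank-$k$ truncated SVD of $E$ and let $l_y$ be its column $y$. Then $\|e_y-l_y\|\le\tau_k(E)$. If $l_y=0$, then $\|E\|\le\sqrt N\tau_k(E)$ and (4.3) holds.

Otherwise let $u=l_y/\|l_y\|$. The number $\|Qu\|$ is the sine of the angle between $e_y$ and $l_y$, so it is at most $\tau_k(E)/\|e_y\|$. Since $u$ lies in the range of $L$, the matrix $Q(I-uu^\top)L$ has rank at most $k-1$. Its distance from $QE$ is at most

$$
\|Q(E-L)\|+\|Qu\|\,\|L\|\le\tau_k(E)\bigl(1+\|E\|/\|e_y\|\bigr).
$$

This proves (4.3). Applying it with $k=r,\dots,1$ gives $\|E\|^2\le(4N)^r\tau^2$ after $r$ steps. In particular, we may assume that $\tau>0$.

Under (4.2), a step decreases $\|E\|^2$ by

$$
\frac{\|E^\top e_y\|^2}{\|e_y\|^2}>\frac{\|E^\top E\|^2}{2\|E\|^2}\ge\frac{\gamma_r(E)^4}{2r\|E\|^2}.
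$$

While $\|E\|^2>2\tau^2$, we have $\gamma_r(E)^2\ge\|E\|^2-\tau^2>\|E\|^2/2$, so $\|E\|^2$ is multiplied by at most $1-1/(8r)$. Thus $\|E\|^2\le2\tau^2$ after $8r^2\lceil\log_2 4N\rceil$ such steps.

From then on, each step with $\gamma_r(E)^2>\theta\tau^2$ decreases $\|E\|^2$ by more than $\theta^2\tau^2/(4r)$. There are fewer than $8r/\theta^2$ such steps. ∎

### 4.4. An efficient implementation

The matrices $\mathcal A_t$ can have exponentially many rows and columns. The following algorithm stores only the indices of the selected columns.

**Algorithm 1** (RTL surrogate).

1. Set $\theta=\varepsilon^2/(32d)$.
2. For each non-root $t\in\mathcal T$, apply Lemma 4.4 to $\mathcal A_t$ with rank $r_t$. Let $C_t$ consist of the selected columns, and let $G_t=C_t^\top C_t$. At the root, let $C_t=\operatorname{vec}(\mathcal A)$.
3. At the leaves, set $T_t=C_t$. At the internal nodes, set
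$$T_t=(G_{t'}^{-1}\otimes G_{t''}^{-1})(C_{t'}\otimes C_{t''})^\top C_t .$$
4. Return the HTD $\widehat{\mathcal A}$ defined by the $T_t$, and $c=\|\mathcal A\|^2-\|\widehat{\mathcal A}\|^2$.

**Proposition 4.5.** *The output $\widehat{\mathcal A}$ is the RTL projection of $\mathcal A$ for $P_t=C_tG_t^{-1}C_t^\top$. If at most $m$ columns are selected per node, the algorithm can be carried out with $O(d^2nm^3)$ contractions of $\mathcal A$, each at most 6-fold, and $O(d^2nm^4)$ further operations.*

*Proof.* Let $\Phi_t$ be the product, in RTL order, of the projectors at the proper descendants of $t$. Projectors on disjoint sets of modes commute, so $\Phi_t=(\Phi_{t'}\otimes\Phi_{t''})(P_{t'}\otimes P_{t''})$. Therefore

$$
\Phi_tC_t=(\Phi_{t'}C_{t'}\otimes\Phi_{t''}C_{t''})\,T_t .
$$

By induction, the frames of the output are $\Phi_tC_t$. At the root, this is the first claim.

An entry of $G_t$ is a 2-fold contraction. An entry of $(C_{t'}\otimes C_{t''})^\top C_t$ is a 3-fold contraction: the first and third copies are paired on $t'$, the second and third are paired on $t''$, and all other indices are fixed.

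It remains to select the columns. Let $K=\mathcal A_t^\top\mathcal A_t$, let $J$ index the columns selected so far, and let $G=K_{JJ}$. Then $E^\top E=K-K_{:J}G^{-1}K_{J:}$. Let $\Omega$ be the diagonal indicator matrix of a box of column indices. Summing over $y$ in that box gives

$$
\begin{aligned}
\sum_y\|e_y\|^2&=\operatorname{tr}(\Omega K)-\operatorname{tr}\bigl(G^{-1}(K\Omega K)_{JJ}\bigr),\\
\sum_y\|E^\top e_y\|^2&=\operatorname{tr}(\Omega K^2)-2\operatorname{tr}\bigl(G^{-1}(K\Omega K^2)_{JJ}\bigr)\\
&\qquad+\operatorname{tr}\bigl(G^{-1}(K\Omega K)_{JJ}\,G^{-1}(K^2)_{JJ}\bigr).
\end{aligned}
$$

Each factor $K$ contains two copies of $\mathcal A$. So $\operatorname{tr}(\Omega K)$, $\operatorname{tr}(\Omega K^2)$, and the entries of the $J\times J$ blocks are at most 6-fold contractions. Taking $\Omega=I$ gives $\|E\|^2$ and $\|E^\top E\|^2$.

We can therefore sum $\|e_y\|^2$ or $g(y)$ over any box with $O(m^2)$ contractions and $O(m^3)$ operations. Fix the coordinates of $y$ one at a time, always passing to the subbox with the largest sum. This ends at a column satisfying (4.1) or (4.2), respectively, after $O(dn)$ box sums. In total, $O(dm)$ columns are selected. ∎

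### 4.5. Complexity and quasi-optimality

**Theorem 4.6** (Main theorem). *Let $\mathcal A$ be given as an HTD with ranks at most $R$ on any tree. For any tree $\mathcal T$ and ranks $\mathbf r$, Algorithm 1 deterministically computes $c\ge0$ and an HTD $\widehat{\mathcal A}$ on $\mathcal T$ with ranks at most*

$$
m=O\bigl(r^2d\log n+rd^2/\varepsilon^4\bigr)
$$

*such that, for all $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$,*

$$
\bigl|\,\|\widehat{\mathcal A}-\mathcal B\|^2+c-\|\mathcal A-\mathcal B\|^2\bigr|\le\varepsilon\|\mathcal A-\mathcal B\|^2, \tag{4.4}
$$

$$
|\langle\mathcal A-\widehat{\mathcal A},\mathcal B\rangle|\le\varepsilon\|\mathcal A\|\|\mathcal B\|. \tag{4.5}
$$

*It uses $O(d^3nm^3(nR^2+R^{13})+d^2nm^4)$ field operations and comparisons. For rational input, it runs in time polynomial in the input length, $r$, and $1/\varepsilon$.*

*Proof.* By Lemma 4.4 and (3.1), the quantity $\gamma$ of Theorem 4.3 satisfies

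$$
\gamma^2\le2d\,\theta\,\|\mathcal A-\mathcal A^{\rm best}\|^2=(\varepsilon/4)^2\|\mathcal A-\mathcal A^{\rm best}\|^2 .
$$

Since $\|\mathcal A-\mathcal A^{\rm best}\|\le\|\mathcal A\|$, the first bound of that theorem gives (4.5).

The left side of (4.4) equals $2|\langle\mathcal A-\widehat{\mathcal A},\mathcal B\rangle|$. With $\Delta=\|\mathcal A-\mathcal B\|$, we have $\gamma\le\varepsilon\Delta/4$. The second bound shows that the left side is at most

$$
2\gamma(\Delta+2\gamma)\le\tfrac\varepsilon2\bigl(1+\tfrac\varepsilon2\bigr)\Delta^2\le\varepsilon\Delta^2 .
$$

The rank bound is Lemma 4.4 with $N\le n^d$. The operation count follows from Proposition 4.5 and Lemma 3.1.

For rational input, every number in the proof of Lemma 3.1 is a sum of at most exponentially many products of $O(d)$ input entries, so it has polynomial length. The box sums and the $T_t$ are obtained from these numbers by a bounded number of matrix inversions and products. Only column indices pass from one selection step to the next, so the lengths do not accumulate. Finally, $c$ is a difference of two 2-fold contractions. ∎

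**Corollary 4.7** (Conversion). *Let $\mathcal C\subseteq\mathcal H(\mathcal T,\mathbf r)$ be nonempty and let $\alpha\ge1$. Suppose that a polynomial-cost algorithm maps each HTD $\mathcal Y$ on $\mathcal T$ to some $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$ with*

$$
\|\mathcal Y-\mathcal B\|^2\le\alpha\inf_{\mathcal X\in\mathcal C}\|\mathcal Y-\mathcal X\|^2 .
$$

*Then the factor $(1+\varepsilon)\alpha$ is attainable at polynomial cost for input on any tree. In particular, a deterministic algorithm of cost polynomial in $d,n,R,r,1/\varepsilon$ computes $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$ with*

$$
\|\mathcal A-\mathcal B\|^2\le(1+\varepsilon)(2d-3)\,\|\mathcal A-\mathcal A^{\rm best}\|^2 .
$$

*Proof.* Run Algorithm 1 with accuracy $\varepsilon/3$, and apply the given algorithm to $\widehat{\mathcal A}$. Since $c\ge0$, every $\mathcal X\in\mathcal C$ satisfies

$$
\begin{aligned}
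(1-\tfrac\varepsilon3)\|\mathcal A-\mathcal B\|^2&\le\|\widehat{\mathcal A}-\mathcal B\|^2+c\\
&\le\alpha\bigl(\|\widehat{\mathcal A}-\mathcal X\|^2+c\bigr)\le\alpha(1+\tfrac\varepsilon3)\|\mathcal A-\mathcal X\|^2 .
\end{aligned}
$$

Now use $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. The last claim follows from (3.2). ∎

For example, [18, Corollary C.9] truncates a TT to bond dimension $k\ge r$ with squared error at most $(k+1)/(k+1-r)$ times the best at bond dimension $r$. By Corollary 4.7, any HTD can thus be converted to a TT in any mode order, with bond dimension $O(r/\varepsilon)$ and error within $1+\varepsilon$ of the best at bond dimension $r$.

**Corollary 4.8** (Distances). *Let $\mathcal A$ and $\mathcal B$ be HTDs on arbitrary trees. Deterministically, and at cost polynomial in their sizes and $1/\varepsilon$, one can compute $\|\mathcal A-\mathcal B\|^2$ with relative error $\varepsilon$, and $\langle\mathcal A,\mathcal B\rangle$ with error $\varepsilon\|\mathcal A\|\|\mathcal B\|$.*

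*Proof.* Apply Theorem 4.6 with the tree and ranks of $\mathcal B$. The quantities $\|\widehat{\mathcal A}-\mathcal B\|^2$ and $\langle\widehat{\mathcal A},\mathcal B\rangle$ involve a single tree and can be computed exactly. ∎

Thus the error of any conversion, including a heuristic one, can be certified.

**Remark 4.9.** The cost in Theorem 4.6 cannot be made polynomial in $\log(1/\varepsilon)$ unless the permanent can be computed in polynomial time. For the first construction in Proposition 4.1, $\|\mathcal A-\mathcal B\|^2$ is an integer of size at most $2^d$, so accuracy $\varepsilon=2^{-d-2}$ determines it.

**Remark 4.10.** The target ranks can also be chosen from a tolerance. In Lemma 4.4, $M^\top M=(PM)^\top PM+E^\top E$, so Ky Fan's inequality gives $\gamma_r(M)^2\le\gamma_r(PM)^2+\gamma_r(E)^2$. Hence

$$
\tau_r(M)^2\le\|M\|^2-\gamma_r(PM)^2\le(1+\theta)\tau_r(M)^2 .
$$

The nonzero squared singular values of $PM$ are the eigenvalues of the small matrix $G^{-1}(K^2)_{JJ}$. The singular value tails of *every* matricization of an HTD can therefore be computed to relative accuracy at polynomial cost.

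## 5. A faster randomized algorithm

If only the converted tensor is wanted, randomization reduces the dependence on $R$ to that of ordinary HTD truncation. We use the following standard fact about sampled least squares; cf. [21].

**Lemma 5.1.** *Let $Q$ have $k$ orthonormal columns, and let $M$ be a fixed matrix with the same number of rows. Draw $m\ge(8k/\delta)\max\{k,\eta^{-2}\}$ row indices independently, with probabilities $p_x=\|Q(x,\cdot)\|^2/k$. Let $S$ select these rows and scale them by $(mp_x)^{-1/2}$, and let $L=(SQ)^\dagger S$. With probability at least $1-\delta$,*

$$
\|LM-Q^\top M\|\le\eta\,\|(I-QQ^\top)M\| .
$$

*Proof.* Let $E=(I-QQ^\top)M$. The matrices $X=Q^\top S^\top SQ-I$ and $Y=Q^\top S^\top SE$ are averages of $m$ independent terms of mean zero. Their second moments satisfy $\mathbb E\|X\|^2\le k^2/m$ and $\mathbb E\|Y\|^2\le k\|E\|^2/m$. By Markov's inequality, $\|X\|\le1/2$ and $\|Y\|\le\eta\|E\|/2$ both hold with probability at least $1-\delta$. In that case $LM-Q^\top M=(I+X)^{-1}Y$, which gives the bound. ∎

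**Algorithm 2.** Fix one child $t^*$ of the root and set $\eta^2=\varepsilon^2/(80d)$. Visit the nodes of $\mathcal T$, children before parents, and do the following at each node $t$.

1. At a leaf, set $Q_t=L_t=I$. Otherwise set $Q_t=U_{t'}\otimes U_{t''}$, and draw $L_t$ from Lemma 5.1 with failure probability $\delta/d$.
2. At the root, set $T_t=L_t\operatorname{vec}(\mathcal A)$. At $t^*$, set $T_t=I$. At any other node, let $T_t$ consist of the $r_t$ dominant orthonormal eigenvectors of $L_t\mathcal A_t\mathcal A_t^\top L_t^\top$, or all of them if there are fewer.
3. Set $U_t=Q_tT_t$, stored implicitly.

Return the HTD $\mathcal B$ defined by the $T_t$.

The sweep follows Haberstich, Nouy, and Perrin [12]. They estimate the principal subspaces from point evaluations, and their bound assumes that these estimates are accurate and grows exponentially with the depth of the tree. Here Lemma 3.1 supplies the Gram matrices exactly, and the choice of $\eta$ prevents the growth.

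**Theorem 5.2.** *Algorithm 2 returns $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$ at cost $R^4\operatorname{poly}(d,n,r,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$,*

$$
\|\mathcal A-\mathcal B\|^2\le(1+\varepsilon)\sum_{t\ne[d],\,t^*}\tau_{r_t}(\mathcal A_t)^2\le(1+\varepsilon)(2d-3)\|\mathcal A-\mathcal A^{\rm best}\|^2 .
$$

*Proof.* The rank of $\mathcal B$ at $t^*$ equals its rank at the sibling of $t^*$, so $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$. Each $Q_t$ has at most $r\max\{n,r^2\}$ columns, so the sample sizes do not depend on $R$.

To draw a row index, choose a uniformly random column $j$, and then draw $x$ with probability $Q_t(x,j)^2$, one coordinate at a time. The conditional probabilities are ratios of 2-fold contractions of that column. The algorithm accesses $\mathcal A$ only through its entries and through sampled entries of $\mathcal A_t\mathcal A_t^\top$, which are 2-fold contractions. This gives the cost.

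The samples at each node are fresh. With probability at least $1-\delta$, the conclusion of Lemma 5.1 therefore holds for $M=\mathcal A_t$ at all nodes. Define

$$
f_t=\|(I-Q_tQ_t^\top)\mathcal A_t\|,\qquad e_t=\|(I-U_tU_t^\top)\mathcal A_t\|,
$$

the latter for non-root $t$. Then $f_t=0$ at a leaf, $f_t^2\le e_{t'}^2+e_{t''}^2$ at an internal node, and $e_{t^*}=f_{t^*}$.

At any other non-root node, let $Y=Q_t^\top\mathcal A_t$ and $\widetilde Y=L_t\mathcal A_t$. Since $\|Y-\widetilde Y\|\le\eta f_t$,

$$
\|(I-T_tT_t^\top)Y\|\le\tau_{r_t}(\widetilde Y)+\eta f_t\le\tau_{r_t}(\mathcal A_t)+2\eta f_t .
$$

By Pythagoras' theorem and $(a+b)^2\le(1+\varepsilon/4)a^2+(5/\varepsilon)b^2$,

$$
e_t^2\le\Bigl(1+\frac{\varepsilon}{4d}\Bigr)f_t^2+\Bigl(1+\frac\varepsilon4\Bigr)\tau_{r_t}(\mathcal A_t)^2 .
$$

At the root, $\|\mathcal A-\mathcal B\|^2\le(1+\eta^2)f_t^2$, and $\eta^2\le\varepsilon/(4d)$. Each node has fewer than $d$ ancestors. Unrolling the recursion therefore multiplies each squared tail by at most $(1+\varepsilon/(4d))^d(1+\varepsilon/4)\le e^{\varepsilon/2}\le1+\varepsilon$. The last inequality of the theorem is (3.1). ∎

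## 6. Sums of tensor trains with different orders

A sum can have a good approximation on $\mathcal T$ even though none of its summands has one. Converting the summands separately then fails. We remove the cancellation first, by a stable version of the elimination argument of [14].

The first ingredient is a deterministic row selection. Its proof uses the determinant potential of greedy experimental design [23].

**Lemma 6.1.** *Let $U$ be a frame of a given HTD, with rows indexed by $I_t$ and with $k\ge1$ orthonormal columns. Let $w:I_t\to[0,\infty)$ have sum $W>0$. Suppose that the sum of $w$ over any box can be computed up to a factor in $[1,1+1/(2d)]$.*

*With polynomially many such sums and operations, one can compute a matrix $L$ with at most $m=O(k^2\log 2k)$ nonzero columns such that $LU=I$, and*

$$
\|LM\|^2\le2mW\quad\text{whenever }\|M(x,\cdot)\|^2\le w(x)\text{ for all }x .
$$

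*Proof.* Compute $\widetilde W\in[W,2W]$, and let $v(x)=w(x)/\widetilde W+\|U(x,\cdot)\|^2$. Then $\sum_xv(x)\le2k$. For each selected row $x$, compute $\tilde v(x)\in[v(x),2v(x)]$ and let $u_x=U(x,\cdot)^\top/\sqrt{\tilde v(x)}$, so that $\|u_x\|\le1$. Maintain $G=I+\sum u_xu_x^\top$, where repetitions are allowed.

While $\operatorname{tr}G^{-1}>1/2$, select a row as follows. Let $h(x)=U(x,\cdot)G^{-1}U(x,\cdot)^\top$. Then $0\le h\le v$, the total of $h$ is $\operatorname{tr}G^{-1}$, and its box sums can be computed exactly. Fix the coordinates of $x$ one at a time. Among the subboxes on which $h$ has a positive sum, take the one with the largest ratio of this sum to the estimated sum of $v$.

Some subbox has a true ratio at least that of its parent, so the total loss is a factor of at most $(1+1/(2d))^d\le2$. The resulting row satisfies

$$
u_x^\top G^{-1}u_x\ge\frac{\operatorname{tr}G^{-1}}{8k}>\frac1{16k}.
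$$

Each step thus multiplies $\det G$ by more than $1+1/(16k)$. After $j$ steps, $\det G\le(1+j)^k$. So the loop ends within $m=O(k^2\log2k)$ steps, and then $\sum u_xu_x^\top\succeq I$.

Let $S$ select the chosen rows and scale them by $\tilde v(x)^{-1/2}$, and let $L=(SU)^\dagger S$. Then $LU=I$ and $\|LM\|^2\le\|SM\|^2\le m\widetilde W$. ∎

**Proposition 6.2.** *Fix $q\ge0$. Let $\mathcal A=\mathcal A^{(0)}+\dots+\mathcal A^{(q)}$, where $\mathcal A^{(0)}$ is an HTD, the other summands are TTs with arbitrary mode orders, and all ranks are at most $R$. Let $\lambda=\sum_i\|\mathcal A^{(i)}\|^2$ and $\mu>0$. One can deterministically compute HTDs $\mathcal X^{(1)},\dots,\mathcal X^{(J)}$ with*

$$
\mathcal A=\sum_j\mathcal X^{(j)},\qquad\sum_j\|\mathcal X^{(j)}\|^2\le\kappa\|\mathcal A\|^2+\mu .
$$

*Here $J$, $\kappa\ge1$, and the ranks of the $\mathcal X^{(j)}$ are bounded by polynomials in $d,n,R$ alone. The cost is polynomial in $d,n,R$, and $\log(2+\lambda/\mu)$.*

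*Proof.* We use induction on $q$, the case $q=0$ being trivial. We may assume that $R\ge n$, that $\mathcal A^{(q)}\ne0$, and that $\mathcal A^{(q)}$ has mode order $1,\dots,d$. Orthogonalize this TT and let $U_k$ be its orthonormal frame at $[k]$, for $k=1,\dots,d$. Let $m$ be the bound of Lemma 6.1 for $R$ columns.

We start from the given decomposition and improve it in rounds. Let $\mathcal A=\sum_{j\le J}\mathcal X^{(j)}$ be the current decomposition, and let $\Lambda=\sum_j\|\mathcal X^{(j)}\|^2$. For a parameter $\eta$ chosen below and $x\in I_{[k]}$, define

$$
w_k(x)=\|\mathcal A(x,\cdot)\|^2+\eta\sum_j\|\mathcal X^{(j)}(x,\cdot)\|^2+\frac{\eta\mu}\lambda\sum_i\|\mathcal A^{(i)}(x,\cdot)\|^2 .
$$

Its total is $W=\|\mathcal A\|^2+\eta\Lambda+\eta\mu$.

*The box sums can be estimated.* The last two terms of $w_k$ are summed exactly by Lemma 3.1. The sum of the first term is the sum of all pairwise inner products of the corresponding slices of the $\mathcal X^{(j)}$. Estimate these by Corollary 4.8 with accuracy $\eta/(5dJ)$, or directly if at most one mode is free. By the Cauchy–Schwarz inequality, the total error is at most $1/(5d)$ times the sum of the second term. Dividing the estimate by $1-1/(5d)$ gives the accuracy that Lemma 6.1 requires.

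*One summand is eliminated.* Apply that lemma to $U_k$ and $w_k$ to obtain $L_k$. Let $\Pi_k=U_kL_k$ act on the modes $[k]$, and let $\Pi_0=I$. For all $k$ and $i$,

$$
\Pi_k\mathcal A^{(q)}=\mathcal A^{(q)},\qquad\|\Pi_k\mathcal A\|^2\le2mW,\qquad\|\Pi_k\mathcal A^{(i)}\|^2\le\frac{2mW\lambda}{\eta\mu}. \tag{6.1}
$$

Hence

$$
\mathcal A=\Pi_d\mathcal A+\sum_{k=1}^d\mathcal D^{(k)},\qquad\mathcal D^{(k)}:=(\Pi_{k-1}-\Pi_k)\mathcal A=\sum_{i<q}(\Pi_{k-1}-\Pi_k)\mathcal A^{(i)} .
$$

The tensor $\Pi_d\mathcal A$ is a TT computed from at most $m$ entries of $\mathcal A$. Each $(\Pi_{k-1}-\Pi_k)\mathcal A^{(i)}$ is a sum of at most $m(n+1)$ tensor products. In each product, the first factor is a TT in the order $1,\dots,k$, and the second is a slice of $\mathcal A^{(i)}$ on the remaining modes. This sum is therefore an HTD with ranks at most $m(n+1)R$, and it is a TT if $i\ge1$.

*The decomposition improves.* Apply the induction hypothesis to each $\mathcal D^{(k)}$, with $\eta\mu$ in place of $\mu$, and call its constant $\kappa'$. Since $\|\mathcal D^{(k)}\|^2\le8mW$ and $\eta\mu\le W$, we obtain a new decomposition of $\mathcal A$ with

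$$
\Lambda_{\rm new}\le\kappa''W,\qquad\kappa'':=2m+d(8m\kappa'+1).
$$

The number $\kappa''$ does not depend on $\eta$. Choosing $\eta=1/(4\kappa'')$ gives

$$
\Lambda_{\rm new}\le\kappa''\|\mathcal A\|^2+\Lambda/4+\mu/4 .
$$

Initially $\Lambda=\lambda$. After $O(\log(2+\lambda/\mu))$ rounds, $\Lambda\le2\kappa''\|\mathcal A\|^2+\mu$.

Each round builds its decomposition from the original summands and uses the previous one only to choose the $L_k$. So $J$ and the ranks obey the same polynomial bounds in every round. Moreover, $W$ stays within a polynomial factor of $\lambda+\mu$. By the last inequality in (6.1), the ratio that replaces $\lambda/\mu$ in a recursive call is within a polynomial factor of $(1+\lambda/\mu)^2$. This proves the cost bound. ∎

**Theorem 6.3.** *Fix $q$. Let $\mathcal A=\mathcal A^{(1)}+\dots+\mathcal A^{(q)}$ be a sum of TTs with arbitrary mode orders and ranks at most $R$, and let $\lambda=\sum_i\|\mathcal A^{(i)}\|^2>0$. For any tree $\mathcal T$, ranks $\mathbf r$, and $0<\delta<1$, one can deterministically compute $\mathcal B\in\mathcal H(\mathcal T,\mathbf r)$ with*

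$$
\|\mathcal A-\mathcal B\|^2\le(1+\varepsilon)(2d-3)\|\mathcal A-\mathcal A^{\rm best}\|^2+\delta\lambda ,
$$

*at cost polynomial in $d,n,R,r,1/\varepsilon$, and $\log(1/\delta)$.*

*Proof.* Let $D=2d-3$, $\Delta=\|\mathcal A-\mathcal A^{\rm best}\|$, $\mu=\delta\lambda/2$, and $\eta=\varepsilon/(54D)$. We start from $\mathcal B=0$ and refine it. Write $\mathcal X=\mathcal A-\mathcal B$ and $b^2=\|\mathcal X\|^2+\mu$.

Proposition 6.2, with $\mathcal A^{(0)}=-\mathcal B$, gives $\mathcal X=\sum_j\mathcal X^{(j)}$ with $\sum_j\|\mathcal X^{(j)}\|\le\nu b$, where $\nu=\sqrt{J\kappa}$. Let $\rho=\lceil8d^2r\nu^2/\eta^2\rceil$. Apply Theorem 4.6 to each $\mathcal X^{(j)}$, with all target ranks equal to $\rho$ and accuracy $\eta/\nu$. Let $\mathcal Y$ be the sum of the surrogates. It is an HTD on $\mathcal T$ with $\|\mathcal Y\|\le\nu b$. By (4.5),

$$
|\langle\mathcal X-\mathcal Y,\mathcal Z\rangle|\le\eta b\|\mathcal Z\|\quad\text{if }\mathcal Z\text{ has ranks at most }\rho\text{ on }\mathcal T. \tag{6.2}
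$$

Let $\mathcal Y'$ be the LTR truncation of $\mathcal Y$ to ranks $\rho$. Since $\|\mathcal Y'\|^2=\langle\mathcal Y,\mathcal Y'\rangle$, (6.2) gives $\|\mathcal Y'\|\le\|\mathcal X\|+\eta b\le2b$. Thus $c:=\|\mathcal X\|^2-\|\mathcal Y'\|^2\ge-3\eta b^2$.

Each of the fewer than $2d$ truncation steps discards a matrix of spectral norm at most $\|\mathcal Y\|/\sqrt\rho$. If $\mathcal Z$ has ranks at most $2r$, then (2.1) gives

$$
|\langle\mathcal Y-\mathcal Y',\mathcal Z\rangle|\le2d\sqrt{2r/\rho}\;\nu b\,\|\mathcal Z\|\le\eta b\|\mathcal Z\| .
$$

Together with (6.2), this shows that every such $\mathcal Z$ satisfies

$$
\bigl|\,\|\mathcal X-\mathcal Z\|^2-\|\mathcal Y'-\mathcal Z\|^2-c\,\bigr|\le4\eta b\|\mathcal Z\| . \tag{6.3}
$$

The next iterate is $\mathcal B^+=\operatorname{LTR}_{\mathbf r}(\mathcal B+\mathcal Y')$. Let $\mathcal Z^+=\mathcal B^+-\mathcal B$ and $\mathcal Z^*=\mathcal A^{\rm best}-\mathcal B$. Both have ranks at most $2r$, and $\|\mathcal Z^*\|\le2b$. Using (3.2) with the competitors $\mathcal A^{\rm best}$ and $\mathcal B$, respectively, gives

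$$
\|\mathcal Y'-\mathcal Z^+\|^2\le D\|\mathcal Y'-\mathcal Z^*\|^2,\qquad\|\mathcal Z^+\|\le(1+\sqrt D)\|\mathcal Y'\|\le4Db .
$$

Applying (6.3) to $\mathcal Z^+$ and to $\mathcal Z^*$, we find

$$
\begin{aligned}
\|\mathcal A-\mathcal B^+\|^2&\le D(\Delta^2-c+8\eta b^2)+c+16D\eta b^2\\
&\le D\Delta^2+27D\eta b^2=D\Delta^2+\tfrac\varepsilon2\bigl(\|\mathcal A-\mathcal B\|^2+\mu\bigr).
\end{aligned}
$$

Since $\|\mathcal A\|^2\le q\lambda$, the squared error after $k$ iterations is at most $(1+\varepsilon)D\Delta^2+\mu+2^{-k}q\lambda$. Take $k=\lceil\log_2(2q/\delta)\rceil$. The same bound shows that every iterate has $\|\mathcal B\|^2=O(dq\lambda)$, so each call of Proposition 6.2 has the stated cost. ∎

## 7. Conclusions

Changing the dimension tree of an HTD is no harder than truncating on a fixed tree, up to polynomial overhead and a factor $1+\varepsilon$ in the error. This supplies the conversion step proposed in [1], for every pair of trees and without returning to the full tensor. The lack of nestedness, which weakens the RTL error bound in [1], is useful here: it allows every subspace to be spanned by slices of the input, so that all transfer matrices can be computed exactly.

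The results are theoretical. The exponents, especially for the deterministic algorithms, are large and have not been optimized, and we have not analyzed rounding errors or run experiments. Algorithm 2 is the natural starting point for an implementation. For sums, the degree of the polynomial grows with $q$, and the summands must be TTs. Whether either restriction can be removed from the deterministic result is left for future work.
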